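# THE MINIMAX REGRET FOR NORMAL MEANS WITH A GIVEN NUMBER OF DISTINCT VALUES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Suppose that $n$ normal means take at most $m$ distinct values, about which nothing else is known. We prove that the minimax regret relative to the Bayes rule has exact order $(m/n)\log(en/m)\log\log(16n/m)$ for all $2\le m\le n$, in both the empirical Bayes and the compound setting. One estimator attains this order for every $m$. In particular, uniform asymptotic optimality is possible if and only if $m=o(n)$. For means in $\mathbb R^d$ the regret is $md/n$ up to logarithmic factors whose exponents do not depend on $d$, and its exact order is found for each fixed $m$.

*Key words and phrases:* Adaptation, Bernstein inequality, compound decision, empirical Bayes, finite mixture, minimax regret.

## 1. Introduction

Let $X_j=\theta_j+Z_j$, $1\le j\le n$, where the $Z_j$ are independent and identically distributed (IID) vectors in $\mathbb R^d$ with the standard normal density $\varphi$, independent of $\theta_1,\dots,\theta_n$. For a prior $G$, the mixture density and the Bayes rule under squared error loss are
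$$f_G(x)=\int\varphi(x-\theta)\,dG(\theta),\qquad t_G(x)=x+\frac{\nabla f_G(x)}{f_G(x)}.$$
Write $R(G)$ for the Bayes risk and $\|t\|_G^2=\int|t|^2f_G$, so that a rule $t$ has risk $R(G)+\|t-t_G\|_G^2$. With $G_n=n^{-1}\sum_jP\{\theta_j\in\cdot\}$, the regret of estimators $\hat\theta_j=\hat\theta_j(X_1,\dots,X_n)$ is
$$\frac1n\sum_{j=1}^nE|\hat\theta_j-\theta_j|^2-R(G_n).\tag{1}$$
This covers the compound problem of Robbins (1951), in which the $\theta_j$ are constants, and the empirical Bayes (EB) problem of Robbins (1956), in which they are IID.

Zhang (1997) studied the uniform convergence of (1) for $d=1$. He observed that it fails over the class of all priors, because of priors with many distant atoms. He proved that it holds over the class $\mathcal G_m$ of priors with at most $m$ atoms if $m=o(\sqrt{n/\log n})$, and left open the best rate for $m$. Behind this lies a basic question: how much does each additional unknown value of the means cost?

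Much is now known under tail conditions. Jiang and Zhang (2009) obtained nearly parametric rates by nonparametric maximum likelihood. Polyanskiy and Wu (2021) gave the lower bounds $n^{-1}(\log n/\log\log n)^2$ for bounded priors and $n^{-1}\log^2n$ for sub-Gaussian priors. Chen and Wu (2026) showed that the first is attained; see also arXiv:2612.20249 for tail classes. Tail conditions do not describe $\mathcal G_m$, whose atoms may lie anywhere.

For means in $m$ clusters, Saha and Guntuboyina (2020) bounded the mean squared distance between the maximum likelihood EB estimates and the Bayes estimates by $m/n$ times a power of $\log n$. Their constant and exponent grow with $d$. It is noted in arXiv:2612.27425 that $m\log(2m)d^{O(1)}$ observations suffice to estimate the score of an $m$-component normal mixture to constant accuracy. To our knowledge the order of the minimax regret over $\mathcal G_m$ has not been determined for any $m\ge2$.

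In this paper we determine it for all $m$ and $n$ when $d=1$, and for all $d$ and $n$ when $m$ is fixed. Throughout, $c$ and $C$ denote positive absolute constants, $a\lesssim b$ means $a\le Cb$, and $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

## 2. Estimation of Normal Means with $m$ Distinct Values

Let $r(n,m,d)$ be the infimum over estimators of the supremum of (1) over all joint laws of the means with $G_n\in\mathcal G_m$. The results below remain true if the supremum is restricted to IID means or to constant means. Define
$$\psi(x)=x^{-1}\log(ex)\log\log(16x),\qquad x\ge1 .$$
Note that $\psi(y)\lesssim\psi(x)$ for $y\ge x$.

Our estimator also gains when many distinct values lie close together. For $\lambda\ge1$, call the intervals $[i\lambda,(i+1)\lambda)$, $i\in\mathbb Z$, *blocks*, and put
$$k_\lambda(G)=\sum_{\text{blocks }J}\min\{\lambda^2,\ \text{number of atoms of $G$ in }J\}.$$
Suppose $\theta\in\mathbb R^n$ has $m$ distinct coordinates, which occupy $N$ of the intervals $[i,i+1)$. Let $G_\theta$ be its empirical distribution, and set
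$$L_\theta=\log(en/N),\qquad m^*(\theta)=k_{\sqrt{L_\theta}}(G_\theta).$$
A block of length $\sqrt{L_\theta}$ meets at most $3L_\theta$ unit intervals, and a unit interval meets at most two blocks. Hence
$$N/3\le m^*(\theta)\le\min(m,\,2NL_\theta).\tag{2}$$

**Theorem 1.** *Let $d=1$. For all $2\le m\le n$,*
$$c\,\frac mn\log\frac{en}m\,\log\log\frac{16n}m\ \le\ r(n,m,1)\ \le\ C\,\frac mn\log\frac{en}m\,\log\log\frac{16n}m .\tag{3}$$
*Moreover, there is an estimator, depending on the observations only, such that for every $\theta\in\mathbb R^n$*
$$\frac1n\sum_{j=1}^nE(\hat\theta_j-\theta_j)^2\le R(G_\theta)+C\psi(n/m^*(\theta)).\tag{4}$$

Inequality (4) is proved in Sections 4 and 5. It gives the upper bound in (3) by conditioning on $\theta$, since $R$ is concave and so $ER(G_\theta)\le R(G_n)$. For the same reason, a lower bound for IID means is also a lower bound for constant means.

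**Corollary 1.** *For $d=1$, the regret can be made to vanish uniformly over $\mathcal G_{m_n}$ if and only if $m_n=o(n)$. One sequence of estimators does so for all such $m_n$.*

This answers the question of Zhang (1997). At the other extreme, the three-parameter family $\mathcal G_2$ already has minimax regret of order $n^{-1}\log n\log\log n$. Inequality (4) is also informative when all means are distinct. If $\max_j|\theta_j|=O(\sqrt{\log n})$, then $m^*=O(\log n)$ and the regret is $O(n^{-1}\log^2n\log\log n)$.

**Theorem 2.** *For all $d\ge1$, $m\ge2$ and $n\ge md$,*
$$c\,\psi\Big(\frac n{md}\Big)\le r(n,m,d)\le C\,\frac{md}n\log\frac{en}d\Big(\log\log\frac{16n}d\Big)^3 .\tag{5}$$
*Also $r(n,m,d)\le C_m\psi(n/d)$, where $C_m$ depends on $m$ only.*

Thus the lower bound is the exact order for fixed $m$, uniformly in $d$. When $d\ge2$ and $m$ grows we do not obtain the exact order. If $m\le(n/d)^{1-\epsilon}$ for a fixed $\epsilon>0$, the two sides of (5) differ by the square of an iterated logarithm. The upper bounds in Theorem 2 are proved in Section 6. Our estimators involve exhaustive searches, and we make no claim of computational efficiency.

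The lower bounds come from the following family. It lies in the moderately sparse regime of Ingster (1997), and its iterated logarithm has the same origin as the divergence of the likelihood ratio found by Hartigan (1985).

**Example 1.** For $0<\delta\le1$ and $\mu\in\mathbb R^d$, let $G_\mu$ put masses proportional to $1$ and $\delta e^{-|\mu|^2/2}$ at $0$ and $\mu$. Set $u_\mu(x)=\exp(\langle\mu,x\rangle-|\mu|^2)$. The mixture density $f_\mu$ and the Bayes rule $t_\mu$ satisfy
$$f_\mu\ge\varphi/2,\qquad\int\frac{(f_\mu-\varphi)^2}{\varphi}\le\delta^2,\qquad t_\mu=\frac{\delta u_\mu}{1+\delta u_\mu}\,\mu .$$
In $L^2(\varphi)$ we have $\langle u_\mu,u_\nu\rangle=e^{-|\mu-\nu|^2/2}$ and $\|u_\mu^2\|=e^{2|\mu|^2}$. If $|\mu|,|\nu|\in[a/2,a]$ and $|\mu-\nu|\ge1$, it follows that
$$\|\mu u_\mu-\nu u_\nu\|^2\ge(1-e^{-1/2})a^2/2,\qquad\|t_\mu-\delta\mu u_\mu\|\le a\delta^2e^{2a^2}.$$
Hence $\|t_\mu-t_\nu\|\ge\delta a/3$, provided that $\delta e^{2a^2}\le1/20$.

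**Proof of the lower bounds in (3) and (5).** Let $L=\log(en/(md))$. Additional IID observations can only help, so we may assume that $L$ exceeds a large constant. Put
$$k=\lfloor m/2\rfloor,\qquad a^2=L/10,\qquad\delta^2=\frac{kd}{4n}\log(a/4).$$
Then $\delta e^{2a^2}\le1/20$. The annulus $a/2\le|\mu|\le a$ contains a ball of radius $a/4$, and therefore a $1$-separated set of at least $(a/4)^d$ points. Draw $\mu_1,\dots,\mu_k$ independently and uniformly from this set. Let the means be IID from $G\in\mathcal G_m$, the average of the $G_{\mu_l}$ translated by $lv$, where $v\in\mathbb R^d$.

Assigning an observation to the nearest point $lv$ shows that $R(G)\le k^{-1}\sum_lR(G_{\mu_l})+o(1)$ as $|v|\to\infty$. It therefore suffices to bound the regret when the label $l$ of every observation is revealed.

Given that $X_j$ has label $l$, write $\hat\theta_j=lv+\hat t(X_j-lv)$, where $\hat t$ is determined by the other observations and their labels. The mutual information between these data and $\mu_l$ is at most $n\delta^2/k=(d/4)\log(a/4)$. By Fano's inequality, any guess of $\mu_l$ based on them is wrong with probability at least $1/2$. Example 1 then gives
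$$E\int|\hat t-t_{\mu_l}|^2f_{\mu_l}\ge\tfrac14(\delta a/6)^2\ge c\,\frac{md}nL\log L.\qquad\square$$

## 3. Estimation of the Mixture Density

From now on $L$ denotes a number not less than a large absolute constant $L_*$, and $\ell=\log L$. In this section $Y_1,\dots,Y_{n_0}$ are observations such that, for some density $f$,
$$E\prod_{i=1}^{n_0}a(Y_i)\le\Big(\int af\Big)^{n_0}\quad\text{for all Borel }a\ge0 .\tag{6}$$
By Maclaurin's inequality, (6) holds with $f=f_G$ when the $Y_i$ are drawn without replacement from independent normal observations whose means have empirical distribution $G$.

**Proposition 1.** *Let $\Omega\subset\mathbb R^d$ be covered by $s$ balls of radius $1/L$, and let $\bar k\ge1$. There is an estimator $\tilde H\in\mathcal G_{\bar k}$ such that, for every $k\le\bar k$ and every $H\in\mathcal G_k$ supported in $\Omega$,*
$$Eh^2(f_{\tilde H},f)\lesssim h^2(f_H,f)+\frac1{n_0}\Big\{kd\ell+\log\binom{s+k}k\Big\}+e^{-2L}.$$

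We use the testing method of Le Cam (1973) and Birgé (2006), with the test function of Baraud and Birgé (2018). The local entropy bounds of Gassiat and van Handel (2014) and Doss, Wu, Yang and Zhou (2023) concern bounded means, and are not uniform enough for our purpose. The next lemma combines the random selection argument of Dudley (1978) with the following theorem of Warren (1968): $T\ge p$ real polynomials of degree at most $r$ in $p$ variables take at most $(4erT/p)^p$ patterns of nonzero signs. Related covering bounds, which involve the ambient dimension, are in Zhang and Kileel (2023).

**Lemma 1.** *Let $\epsilon\ge e^{-L}$ and $b\ge1$. Consider a family of densities $f_H$, with $H\in\mathcal G_k$ supported in $\Omega$, whose pairwise Hellinger distances lie in $[\epsilon,b\epsilon]$. It has at most $\binom{s+k}k(bL)^{Ckd}$ members.*

**Proof.** List exactly $k$ atoms for each $H$, allowing zero weights, and add $e^{-4L}/k$ to each weight. The resulting functions have distances in $[\epsilon/2,2b\epsilon]$. Write each as $g=\sum_jw_j\varphi(\cdot-a_j-u_j)$, where the $a_j$ are centers of covering balls, listed in a fixed order, and $|u_j|\le1/L$. Choose $v_j\le w_j<ev_j$ with $\log(kv_j)$ an integer.

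There are at most $\binom{s+k}k$ lists $(a_j)$. The integers $\log(kv_j)$ are at least $-4L-1$, and their sum is at most $k\log2$ by concavity. So there are at most $(CL)^k$ lists $(v_j)$. Fix both lists, and put $f_0=\sum_jv_j\varphi(\cdot-a_j)$ and $\|g\|_0^2=\int g^2/f_0$.

For $|p|\ge1$, Jensen's inequality gives
$$\int(g/f_0)^pf_0\le2\exp\{|p|+p(p-1)/(2L^2)\}.$$
Taking $p=\pm10L$, we see that $\{|\log(g/f_0)|>2\}$ has $f_0$-measure $O(e^{-10L})$. For two members $g_1,g_2$, the case $p=4$ and the Schwarz inequality show that their exceptional sets contribute $O(e^{-5L})$ to both $h^2(g_1,g_2)$ and $\|g_1-g_2\|_0^2$. Elsewhere the two integrands are comparable. Thus $c\epsilon\le\|g_1-g_2\|_0\le Cb\epsilon$.

Replace $\varphi(\cdot-a_j-u_j)$ by its Taylor polynomial in $u_j$ of degree $r=\lceil3L\rceil$. By the Schwarz inequality and the Hermite expansion, the squared $\|\cdot\|_0$-error in $g$ is at most
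$$\sum_j\frac{w_j^2}{v_j}\sum_{i>r}\frac{|u_j|^{2i}}{i!}\lesssim e^{-6L}.$$
We obtain points $y_1,\dots,y_M$ of a Euclidean space, with distances in $[c\epsilon,Cb\epsilon]$. They lie in the range of a polynomial map of degree $r+1$ in $p=k(d+1)$ variables.

The vectors $(y_i-y_1,b\epsilon)$ make pairwise angles at least $c/b$. A standard Gaussian linear functional thus gives any two of them opposite signs with probability at least $c/b$. By the union bound, some $T=p+\lceil Cb\log M\rceil$ functionals give them distinct patterns of nonzero signs. Warren's theorem yields $e^x\le CbL(1+x)$ for $x=p^{-1}\log M$, so $x\lesssim\log(bL)$. $\square$

**Proof of Proposition 1.** Let $\mathcal N_k$ be a maximal $\epsilon_k$-separated set of mixtures with at most $k$ atoms in $\Omega$, where $\epsilon_k^2=kd/n_0+e^{-2L}$. Let $\mathcal N$ be the disjoint union of these sets for $k\le\bar k$. For $q\in\mathcal N_k$ put $\pi(q)=\log\binom{s+k}k+C_1kd\ell$. By Lemma 1, a ball of radius $j\epsilon_k$ contains at most $\binom{s+k}k(2jL)^{Ckd}$ points of $\mathcal N_k$. Summing over $j$ and $k$, we get for large $C_1$ and every density $p$
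$$\sum_{q\in\mathcal N}\exp\{-\pi(q)-n_0h^2(p,q)/1024\}\le1.\tag{7}$$

For $p,q\in\mathcal N$ let $\xi=(\sqrt q-\sqrt p)/(\sqrt q+\sqrt p)$. Say that $q$ beats $p$ if $\sum_i\xi(Y_i)/32\ge\pi(q)-\pi(p)$. Let $\rho(p)$ be the largest distance from $p$ to a point which beats it, and let $f_{\tilde H}$ minimize $\rho$. Of any two points one beats the other, so $h(f_{\tilde H},p)\le\rho(p)$ for all $p\in\mathcal N$.

Suppose $h=h(p,q)\ge20h(p,f)$. The identity $4\xi p=q-p-(2-\xi)(\sqrt q-\sqrt p)^2$ gives $\int\xi p\le-h^2/4$. Also $|\int\xi(f-p)|\le2h\,h(p,f)+h^2(p,f)$. Thus $\int\xi f\le-h^2/8$, while $\int\xi^2f\le\{h+h(p,f)\}^2\le2h^2$. It follows that $\int e^{\xi/32}f\le1-h^2/512$. By (6) and (7),
$$P\{\rho(p)\ge t\}\le\exp\{\pi(p)-n_0t^2/1024\},\qquad t\ge20h(p,f).$$
Take $p\in\mathcal N_k$ within $\epsilon_k$ of $f_H$ and integrate. $\square$

We also need a local measure of fit. For a set $Q$ divided into $K$ bins $I$, define
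$$T_Q(P,P')=\sum_{I\subset Q}\big(\sqrt{P(I)}-\sqrt{P'(I)}\big)^2 .$$
We identify a density with its measure, and write $\hat P$ for the empirical distribution of the $Y_i$.

**Lemma 2.** *There is an absolute constant $C_2$ such that*
$$E\{n_0T_Q(\hat P,f)-C_2K\}_+\lesssim e^{-K}\min\Big(1,\ n_0\int_Qf\Big).$$

**Proof.** Let $N_I=n_0\hat P(I)$ and $\nu_I=n_0\int_If$. By (6), the joint moment generating function of the $N_I$ is at most that of independent Poisson variables with means $\nu_I$. Since $x\log(x/\nu)-x+\nu\ge(\sqrt x-\sqrt\nu)^2$, the Chernoff bound shows that the differences $\sqrt{N_I}-\sqrt{\nu_I}$, rounded toward zero, equal given integers $j_I$ with probability at most $\exp(-\sum j_I^2)$. Therefore
$$Ee^{n_0T_Q/4}\le\Big(\sum_{j\in\mathbb Z}e^{(|j|+1)^2/4-j^2}\Big)^K .$$
This settles the case $\nu=\sum\nu_I\ge1$. If $\nu<1$, use $n_0T_Q\le1+\sum N_I$ and $P\{\sum N_I\ge j\}\le\nu(e/j)^j$ for $j\ge1$. $\square$

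## 4. Proof of Theorem 1 (Part I)

The proof has an analytic part, given here, and a statistical part, given in Section 5. In both $d=1$.

For sub-Gaussian priors, Chen and Wu (2026) bounded $\|t_H-t_G\|_G^2$ by a multiple of $h^2\log(1/h)\{\log\log(1/h)\}^2$. A bound of this form loses two iterated logarithms in (3). We show that the extra factor arises only on a set whose size is controlled by the number of atoms. A good local fit then removes it.

Let $\lambda=\lceil4\sqrt L\rceil$. Divide the blocks of length $\lambda$ into *cells* $Q$ of length $1/\lambda$, indexed in order by the integers. Divide each cell into $K=\lceil K_0\ell\rceil$ equal bins, where $K_0\ge5$ is an absolute constant chosen below. For a block $J$, let $H_J$ be the restriction of $H$ to the seven blocks centered at $J$. Define, with $0/0=0$,
$$t_H^\lambda(x)=x+f_{H_J}'(x)/f_{H_J}(x),\qquad x\in J .$$

**Theorem 3.** *Let $G$ and $H$ be finitely supported priors, $k=k_\lambda(G)+k_\lambda(H)$ and $T_Q=T_Q(f_G,f_H)$. For every $\beta>0$,*
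$$\|t_H^\lambda-t_G\|_G^2\lesssim L\Big\{h^2(f_G,f_H)+k\beta+\ell^2\sum_Q(T_Q-\beta)_+\Big\}+e^{-2L}.$$

The proof rests on the next lemma. Its first step is a growth estimate for exponential sums of the kind due to Tijdeman (1971). Harmonic majorants are a standard route to weighted Bernstein inequalities; see Levin and Lubinsky (2001). Let $p_y(t)=y/\{\pi(t^2+y^2)\}$.

**Lemma 3.** *Let $D=\sum_{j=1}^kc_j\varphi(\cdot-\mu_j)$ and $F=\sum_{j=1}^kw_j\varphi(\cdot-\mu_j)$, where $w_j>0$, $|c_j|\le w_j$ and $|\mu_j-x|\le6\lambda$. Put $Y=\min(k,\lambda^2)/\lambda$, $v=1+(\log F)''\ge0$ and*
$$\omega(x)=\lambda+\int v(t)\log_+\frac Y{|x-t|}\,dt .$$
*Then for $0<y\le1/(2\lambda)$,*
$$\frac{|D(x+iy)|^2}{F(x)}\le e^{Cy\omega(x)}\Big\{\int_{-Y}^Y(p_y+p_{1/\lambda})(t)\,\frac{D^2}F(x+t)\,dt+e^{-\lambda^2}F(x)\Big\}.$$

**Proof.** Take $x=0$ and $D\not\equiv0$, and let $M(r)=\max_{|z|\le r}|D(z)|$. Note that $\lambda Y\ge1$ and $Y\le\lambda$. We first show that
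$$M(2Y)\le e^{C\lambda Y}M(Y)\qquad\text{or}\qquad M(Y)\le e^{-\lambda^2}F(0).\tag{8}$$
If $k>\lambda^2$, then $Y=\lambda$ and $M(2Y)\le e^{14\lambda^2}F(0)$, which gives (8).

If $k\le\lambda^2$, consider $q(z)=e^{z^2/2}D(z)$, a linear combination of the $e^{\mu_jz}$. Newton interpolation of $\mu\mapsto e^{\mu z}$ at $\mu_1,\dots,\mu_k$ gives
$$q(z)=\sum_{j=0}^{k-1}E_j(z)\Big[\prod_{l\le j}(\partial-\mu_l)q\Big](0),$$
where the divided differences satisfy $|E_j(z)|\le|z|^je^{6\lambda|z|}/j!$. By Cauchy's estimates, the bracket is at most $j!\,Y^{-j}e^{6\lambda Y}\max_{|z|\le Y}|q|$ in absolute value. Thus $\max_{|z|\le2Y}|q|\le2^ke^{18\lambda Y}\max_{|z|\le Y}|q|$. Since $k=\lambda Y$ and $Y^2\le\lambda Y$, (8) follows.

Suppose the first alternative in (8) holds, and let $\sigma=\max_{[-Y,Y]}|D|$. The two-constants theorem in $\{|z|<2Y\}\setminus[-Y,Y]$ gives $M(Y)\le\sigma^\alpha M(2Y)^{1-\alpha}$ for an absolute $\alpha>0$. Hence $M(2Y)\le e^{C\lambda Y}\sigma$. As $|D'|\le M(2Y)/Y$ on $[-Y,Y]$, we have $|D|\ge\sigma/2$ on a subinterval of length $Ye^{-C\lambda Y}$. Also $F\le e^{6\lambda Y}F(0)$ and $p_{1/\lambda}\ge e^{-C\lambda Y}/Y$ on $[-Y,Y]$. Under either alternative, therefore,
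$$M(Y)^2\le e^{C\lambda Y}F(0)W,\qquad W=\int_{-Y}^Yp_{1/\lambda}\frac{D^2}F+e^{-\lambda^2}F(0).$$

Let $\nu$ be harmonic measure at $iy$ for the upper half disc of radius $Y$. The arc has mass $\tau=(4/\pi)\arctan(y/Y)$. On the diameter, $\nu$ has an even density bounded by $p_y$. Since $\log|D|$ is subharmonic,
$$\log\frac{|D(iy)|^2}{F(0)}\le\int_{-Y}^Y\log\frac{D^2}F\,d\nu+\tau\log W+C\lambda y+\int_{-Y}^Y\log\frac F{F(0)}\,d\nu .$$
By Jensen's inequality, the first two terms sum to at most $\log\{\int_{-Y}^Yp_yD^2/F+W\}$. For $t>0$ we have $\log\{F(t)F(-t)/F^2(0)\}\le t\int_{-t}^tv$. So the last term is at most
$$\int_0^Y\frac y{\pi t}\int_{-t}^tv(s)\,ds\,dt\le y\,\omega(0).\qquad\square$$

**Proof of Theorem 3.** For a block $J$ put $F=f_{G_J}+f_{H_J}$ and $D=f_{G_J}-f_{H_J}$. For $Q\subset J$ define
$$a_Q=\int_Q(\sqrt{f_G}-\sqrt{f_H})^2,\qquad b_Q=\int_Q\frac{(D')^2}F,$$
$$\eta_Q=\int_Q\int_{|\theta-x|\ge\lambda}\varphi(x-\theta)\,d(G+H)(\theta)\,dx+e^{-\lambda^2}\int_Q(f_G+f_H).$$
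Then $\sum a_Q=h^2(f_G,f_H)$ and $\sum\eta_Q\lesssim e^{-8L}$. On the five blocks centered at $J$, the omitted atoms are at distance at least $\lambda$. So for every cell $Q'$ in these blocks
$$\int_{Q'}\frac{D^2}F\lesssim a_{Q'}+\eta_{Q'},\qquad a_{Q'}\lesssim\int_{Q'}\frac{D^2}F+\eta_{Q'}.\tag{9}$$

*Step 1: reduction to the $b_Q$.* On $J$, the function $s=t_H^\lambda-x$ and the logarithmic derivatives of $f_{G_J}$ and $F$ are bounded by $4\lambda$. By the Schwarz inequality,
$$\frac{(f_G'-sf_G)^2}{f_G}\le\frac{(f_{G_J}'-sf_{G_J})^2}{f_{G_J}}+25\int_{|\theta-x|\ge\lambda}(\theta-x)^2\varphi(x-\theta)\,dG(\theta).$$
Let $u=D/F$. Where $|u|>1/2$, the first term on the right is $O(\lambda^2u^2F)$. Elsewhere $f_{G_J}'/f_{G_J}-s=2u'/(1-u^2)$, with $u'=D'/F-uF'/F$. Integrating and using (9), we get
$$\|t_H^\lambda-t_G\|_G^2\lesssim\sum_Qb_Q+Lh^2(f_G,f_H)+e^{-2L}.\tag{10}$$

*Step 2: a local Bernstein inequality.* If $F\equiv0$, put $\omega_Q=\lambda$ for $Q\subset J$. Otherwise take $Y$ and $v$ as in Lemma 3. The function $v$ is a posterior variance and is the derivative of a posterior mean, so $v\le49\lambda^2$ and $\int v\le7\lambda$. Define
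$$\omega_Q=\lambda+\sum_{Q'}\Big(\int_{Q'}v\Big)\log_+\frac{\lambda Y}{1+|Q-Q'|},\qquad Q\subset J .$$
By Young's inequality,
$$\sum_{Q\subset J}(\omega_Q-\lambda)^2\le49\lambda^2\sum_i\log_+^2\frac{\lambda Y}{1+|i|}\lesssim\lambda^2\cdot\lambda Y .$$
The numbers $\lambda Y$ sum over the blocks to at most $7k$. Therefore
$$\lambda\le\omega_Q\lesssim\lambda\ell,\qquad\sum_Q(\omega_Q-\lambda)^2\lesssim\lambda^2k.\tag{11}$$

Let $Q^*$ be the union of $Q$ and its two neighbors. For $x\in Q^*$ and $t\in Q'$ we have $1+|Q-Q'|\le3+\lambda|x-t|$. Hence
$$\omega(x)\le\omega_Q+\int v(t)\log\Big(1+\frac3{\lambda|x-t|}\Big)dt\lesssim\omega_Q,$$
as is seen by splitting the integral at $|x-t|=1/\lambda$. The function $F$ varies by a bounded factor on $Q^*$. Cauchy's estimate on discs of radius $\rho=1/(2\omega_Q)$ thus gives
$$b_Q\lesssim\rho^{-3}\int_0^\rho\int_{Q^*}\frac{|D(x+iy)|^2}{F(x)}\,dx\,dy .$$
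Put $\kappa_i=1/(1+i^2)$. For $y\le1/\lambda$ and $t\in Q'$ we have $\int_{Q^*}p_y(x-t)\,dx\lesssim\kappa_{Q-Q'}$. Lemma 3 and (9) now yield
$$b_Q\lesssim\omega_Q^2\,\{\kappa*(a+\eta)\}_Q,\tag{12}$$
where $*$ denotes convolution on the integers.

*Step 3: passage to the bins.* On a bin $I\subset Q\subset J$, the Poincaré inequality gives
$$\int_I\frac{D^2}F\lesssim\frac{(\int_ID)^2}{\int_IF}+|I|^2\int_I\frac{(D')^2}F .$$
The first terms on the right sum over $I\subset Q$ to $O(T_Q+\eta_Q)$, and $|I|\le1/(K_0\ell\lambda)$. By (9), (11) and (12),
$$a+\eta\le C(T+\eta)+CK_0^{-2}\,\kappa*(a+\eta),$$
where $C$ does not depend on $K_0$. Convolve with $\kappa$ and use $\kappa*\kappa\lesssim\kappa$. All the sequences are summable, so for large $K_0$ we obtain $\kappa*(a+\eta)\lesssim\kappa*(T+\eta)$. Since $T_Q\le\beta+(T_Q-\beta)_+$, (11) and (12) give
$$\begin{aligned}\sum_Qb_Q&\lesssim\lambda^2\sum_Q(a_Q+\eta_Q)+\sum_Q(\omega_Q-\lambda)^2\{\kappa*(T+\eta)\}_Q\\&\lesssim\lambda^2h^2(f_G,f_H)+\lambda^2k\beta+\lambda^2\ell^2\sum_Q\{(T_Q-\beta)_++\eta_Q\}.\end{aligned}$$
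The theorem follows from (10). $\square$

## 5. Proof of Theorem 1 (Part II)

Fix constants $\theta_1,\dots,\theta_n$. For $n\le2$ take $\hat\theta_j=X_j$. For $n\ge3$, split the indices uniformly at random into sets $A_1,A_2,A_3$ with $|A_1|=|A_2|=n_0=\lfloor n/3\rfloor$. Let $\mathcal F$ be generated by $A_1$ and its observations, and let $G$ be the empirical distribution of the $\theta_j$, $j\notin A_1$. Given $\mathcal F$, the observations in $A_2$ satisfy (6) with $f=f_G$.

We shall construct a rule $\hat t$ from the observations in $A_1\cup A_2$. The estimator $\hat\theta_j$ is the average of $\hat t(X_j)$ over all splits with $j\in A_3$. Minimizations below are carried out to within $1$ over countable dense sets, which ensures measurability.

The first lemma holds in every dimension.

**Lemma 4.** *If the means take at most $m$ values, then for $a\ge1$*
$$\frac1n\sum_jE|\hat\theta_j-\theta_j|^2-R(G_\theta)\lesssim E\|\hat t-t_G\|_G^2+e^{-2a}+\frac{m(d+a)}n .$$
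*For $d=1$, $m$ may be replaced by $N$.*

**Proof.** Let $\bar t(x)$ be the projection of $t_G(x)$ on the ball with center $x$ and radius $\rho=\sqrt d+2\sqrt a$. By Jensen's inequality and Gaussian concentration,
$$\|\bar t-t_G\|_G^2\le E(|Z_1|-\rho)_+^2\le2e^{-2a}.\tag{13}$$
Let $G'\le2G$ be the empirical distribution of the means in $A_3$, and put $\zeta(x)=\int(\bar t(x)-\theta)\varphi(x-\theta)\,dG'(\theta)$. By convexity, the average risk of $\hat\theta$ is at most the expected risk of $\hat t$ under $G'$. The risk of $\hat t$ under $G'$ exceeds that of $\bar t$ by
$$\|\hat t-\bar t\|_{G'}^2+2\int\langle\hat t-\bar t,\zeta\rangle\le3\|\hat t-\bar t\|_G^2+\int|\zeta|^2/f_G .$$
Given $\mathcal F$, the expected risk of $\bar t$ under $G'$ is $R(G)+\|\bar t-t_G\|_G^2$, and $ER(G)\le R(G_\theta)$. The variance bound for sampling without replacement gives
$$E\Big[\int\frac{|\zeta|^2}{f_G}\,\Big|\,\mathcal F\Big]\le\|\bar t-t_G\|_G^2+\frac3n\iint(\rho+|x-\theta|)^2\frac{\varphi^2(x-\theta)}{f_G(x)}\,dx\,dG(\theta).$$
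Finally, $\varphi(x-\theta)/f_G(x)\le1/G\{\theta\}$. For $d=1$ this ratio is also at most $e^{|x-\theta|+1/2}/G(I)$, where $I$ is the unit interval containing $\theta$. So the double integral is $O(m\rho^2)$, and $O(N\rho^2)$ for $d=1$. $\square$

We return to $d=1$. The first subsample locates the means and selects the scale:
$$S=\{\lfloor X_j\rfloor:j\in A_1\},\qquad\Omega=\bigcup_{i\in S}[i-1,i+2],\qquad L=L_*+\log(n/|S|).$$
Take $\lambda$, $K$ and the cells as in Section 4. From the second subsample compute $\hat P$ and the estimator $\tilde H$ of Proposition 1, with $\bar k=n$. Let $\hat H$ minimize
$$\Psi(H)=n_0h^2(f_H,f_{\tilde H})+\ell\,k_\lambda(H)+\ell^2\sum_Q\{n_0T_Q(\hat P,f_H)-C_2K\}_+$$
over $\mathcal G_n$, and set $\hat t=t^\lambda_{\hat H}$.

**Lemma 5.** *Let $U$ be the number of $j$ with $\theta_j\notin\Omega$, and let $V=1+\log_+(N/|S|)$. Then $EU^2\lesssim N^2$ and $EV^3\lesssim1$. Moreover,*
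$$E|S|\lesssim N\sqrt{L_\theta},\qquad\sum_Q\min\Big(1,n_0\int_Qf_G\Big)\lesssim\lambda N\sqrt{L_\theta}.$$

**Proof.** Call $j$ good if $j\in A_1$ and $|Z_j|\le1$. By Maclaurin's inequality, a given set of $r$ indices contains no good one with probability at most $e^{-cr}$. Call an occupied unit interval found if it contains $\theta_j$ for a good $j$. Found intervals lie in $\Omega$, and there are at most $3|S|$ of them.

If the occupied intervals contain $n_1,\dots,n_N$ means, then $(EU^2)^{1/2}\le\sum_in_ie^{-cn_i/2}\lesssim N$. For a small $c'>0$, the probability that at most $c'N$ intervals are found is at most
$$\binom N{\lfloor c'N\rfloor}e^{-cN/2}\le e^{-cN/4}.$$
Outside this event $V$ is bounded, and always $V\le1+\log N$. Thus $EV^3\lesssim1$.

The points within $2\sqrt{L_\theta}$ of a mean are covered by $O(N\sqrt{L_\theta})$ unit intervals. The expected number of observations elsewhere is at most $2ne^{-2L_\theta}\le N$. This proves the last two bounds. $\square$

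**Proof of (4).** Apply Theorem 3 to $G$ and $\hat H$ with $\beta=4C_2K/n_0$. The triangle inequalities for $h$ and $\sqrt{T_Q}$, together with $\Psi(\hat H)\le\Psi(G)+1$, give
$$n\|\hat t-t_G\|_G^2\lesssim L\Psi(G)+ne^{-2L}.\tag{14}$$

To bound the first term of $\Psi(G)$ we match moments, as in Ghosal and van der Vaart (2001). Move the mass of $G$ outside $\Omega$ to one point of $\Omega$. In each block, Carathéodory's theorem lets us keep at most $r+1$ of the atoms, $r=20\lambda^2$, and reweight them so as to preserve the moments of orders $0,\dots,r$. By the Hermite expansion about the center of each block, this second operation changes the mixture density in $L^1$ by at most
$$2\Big(\sum_{j>r}\lambda^{2j}/j!\Big)^{1/2}\lesssim e^{-2L}.$$
We obtain a prior $H$ on $\Omega$ with $k\le\min\{n,Ck_\lambda(G)\}$ atoms and $h^2(f_H,f_G)\lesssim U/n+e^{-2L}$.

The set $\Omega$ is covered by $s\le2L|S|$ balls of radius $1/L$, and
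$$\log\binom{s+k}k\le k+k\log(1+s/k)\le k+2k\ell+s/L^2 .$$
Also $nLe^{-2L}\le|S|$ and $L\ell^2\lambda e^{-K}\lesssim1$. Hence (14), Proposition 1 and Lemmas 2 and 5 yield
$$nE\big[\|\hat t-t_G\|_G^2\,\big|\,\mathcal F\big]\lesssim LU+L\ell\,k_\lambda(G)+|S|+N\sqrt{L_\theta}.\tag{15}$$

It remains to average over the random scale. We have $L\lesssim VL_\theta$ and $\ell\lesssim V\log(eL_\theta)$. A block of length $\sqrt{L_\theta}$ meets at most $2+\sqrt{L_\theta}/\lambda$ blocks of length $\lambda$. Since $\min(\lambda^2,\cdot)$ is subadditive,
$$k_\lambda(G)\le k_\lambda(G_\theta)\lesssim(1+\lambda^2/L_\theta)\,m^*\lesssim Vm^*.$$
By Lemma 5 and (2), the expectation of the right side of (15) is $O\{m^*L_\theta\log(eL_\theta)\}$. By (2) again, $L_\theta\lesssim\log(en/m^*)$. Lemma 4 with $a=L_\theta$ now gives (4). $\square$

## 6. Proof of Theorem 2

We use the splitting scheme of Section 5, now with $L=L_*+\log(n/d)$, so that $3m\le e^L$. The first lemma is a dimension-free version of the orthogonal polynomial argument of Chen and Wu (2026). Its bound on triangular truncation goes back to Kwapień and Pełczyński (1970).

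**Lemma 6.** *Let $\nu$ have density $e^{-U}\varphi$ on $\mathbb R^d$, where $U$ is smooth and $|\nabla U|\le B$. For every polynomial $p$ of degree at most $r$, $r\ge2$,*
$$\|\nabla p\|_{L^2(\nu)}\lesssim(\sqrt r+B\log r)\,\|p\|_{L^2(\nu)}.$$

**Proof.** Let $P_j$ be the orthogonal projection on the polynomials of degree at most $j$ which are orthogonal to all those of lower degree. It acts coordinatewise on vector fields. We have $P_i\nabla P_j=0$ for $i\ge j$. For $i<j$, integration by parts gives $P_i\nabla P_j=P_i(x+\nabla U)P_j$. Since $P_ixP_j=0$ for $i<j-1$, on polynomials of degree at most $r$
$$\nabla=\sum_{i<j\le r}P_i(\nabla U)P_j+\sum_{1\le j\le r}P_{j-1}xP_j .$$

Group the pairs $i<j$ according to the highest binary digit in which they differ. Each group is a sum of compressions of multiplication by $\nabla U$, with orthogonal domains and orthogonal ranges. So the first sum has norm $O(B\log r)$.

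For the second sum, let $p=P_jp$ and $w=P_{j-1}(xp)$. As $x\cdot\nabla p-jp$ has degree less than $j$,
$$j\|p\|^2=\langle xp,\nabla p\rangle=\|w\|^2+\langle w,p\nabla U\rangle .$$
Thus $\|w\|\le(\sqrt j+B)\|p\|$. The terms of the second sum also have orthogonal domains and ranges. $\square$

**Lemma 7.** *Let $G\in\mathcal G_m$ and $H\in\mathcal G_{2m}$, and let $S$ be a nonempty set of atoms of $H$, each of mass at least $e^{-3L}$. Put*
$$\Omega=\{\theta:\operatorname{dist}^2(\theta,S)\le64L\},\qquad\chi(\theta)=\min\{d,\operatorname{dist}^2(\theta,S)\}\,I\{\theta\notin\Omega\}.$$
*Then*
$$\int\min(|t_H-t_G|^2,\,d+L)f_G\lesssim L\ell^2h^2(f_G,f_H)+\int\chi\,dG+e^{-2L}.$$
*The factor $\ell^2$ may be omitted if the implied constant is allowed to depend on $m$.*

**Proof.** We bound the contribution of each atom of $G$. Translate the atom to $0$, let $w$ be its mass, and evaluate all functions at $Z\sim N(0,I_d)$. Let $V$ be the maximum of $|\langle\theta,Z\rangle|/|\theta|$ over the nonzero atoms of $G+H$, with $V=0$ if there are none. Then $P\{V>y\}\le2e^{L-y^2/2}$.

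Write $e_\theta(z)=\exp(\langle\theta,z\rangle-|\theta|^2/2)$. If $\Gamma\in\{G,H,G+H\}$ has an atom $\theta_0$ of mass $w_0$, its posterior $\Pi$ satisfies
$$\int e^{|\theta|^2/4}d\Pi=\frac{\int e^{|\theta|^2/4}e_\theta(Z)\,d\Gamma}{\int e_\theta(Z)\,d\Gamma}\le\frac2{w_0}\exp(2V^2+|\theta_0|^2).\tag{16}$$
By Jensen's inequality,
$$\min(|t_H-t_G|^2,d+L)\lesssim L+\log(2/w)+V^2+\chi(0).$$
Consequently, the atoms with $w<e^{-4L}$ and the events $\{V>4\sqrt L\}$ contribute $O(\int\chi\,dG+e^{-2L})$ in total.

Let $u=(f_G-f_H)/(f_G+f_H)$, so that $\int u^2f_G\le2h^2(f_G,f_H)$. Of what remains, the set $\{|u|>1/2\}$ contributes $O(Lh^2+\int\chi\,dG)$. On its complement $|t_G-t_H|\le3|\nabla u|$. It therefore suffices to prove, for $w\ge e^{-4L}$, that
$$E|\nabla u|^2I\{V\le4\sqrt L\}\lesssim L\ell^2Eu^2+e^{-2L}.\tag{17}$$

Put $B=16\sqrt L$ and
$$q=\int_{|\theta|\le B}e_\theta\,d(G-H),\qquad M=\int_{|\theta|\le B}e_\theta\,d(G+H).$$
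Under the posterior $\Pi$ of $G+H$, $u$ is the mean of $\sigma=d(G-H)/d(G+H)\in[-1,1]$, and $\nabla u$ is the covariance of $\sigma$ and $\theta$. The same statements hold for $q/M$ when $\Pi$ is conditioned on $|\theta|\le B$. If $V\le4\sqrt L$, then (16) gives $\int_{|\theta|>B}(1+|\theta|)\,d\Pi\lesssim Be^{-28L}$. On this event $u-q/M$ and its gradient are thus $O(e^{-10L})$. Since $|q/M|\le1$, we also get $E(q/M)^2\le2Eu^2+Ce^{-7L}$.

Let $\nu$ have density $\varphi/M^2$. As $|\nabla\log M|\le B$, (17) follows from
$$\|\nabla q\|_{L^2(\nu)}^2\lesssim L\ell^2\|q\|_{L^2(\nu)}^2+e^{-2L}.\tag{18}$$
Let $p$ be the Hermite expansion of $q$ truncated at degree $r=\lceil20B^2\rceil$. Since $M\ge e^{-4L}$,
$$\|q-p\|_{L^2(\nu)}^2+\|\nabla(q-p)\|_{L^2(\nu)}^2\le4e^{8L}\sum_{j>r}(1+j)\frac{B^{2j}}{j!}\lesssim e^{-3L}.$$
Lemma 6 with $U=2\log M$ proves (18).

For the last assertion, choose orthonormal coordinates in which $q$ depends on at most $3m$ variables. On a line in the $i$th coordinate direction, $q$ solves an equation $\prod_{l\le3m}(\partial_i-\mu_l)q=0$ with $|\mu_l|\le B$. On every interval $I$ of length $1/B$ in such a line,
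$$\int_I(\partial_iq)^2\le C_mB^2\int_Iq^2 .$$
Indeed, after rescaling, the ratio of the two integrals is continuous on the compact set of roots and normalized initial values. The density of $\nu$ varies by a bounded factor on such intervals within $|z_i|\le B+1$. Since $|\nabla q|\le BM$, the region $|z_i|>B$ contributes $O(B^2e^{-B^2/2})$. Summing over intervals and coordinates gives (18) without $\ell^2$, with a constant depending on $m$. $\square$

**Lemma 8.** *There is an $\mathcal F$-measurable set $S$ of at most $m$ points, computed from the observations, such that $E\int\chi\,dG\lesssim md/n$. Here $G$ is as in Section 5.*

**Proof.** Let $\tau$ and $\tau'$ range over arrays $(\tau_j)_{j\in A_1}$ with at most $m$ distinct entries in $\mathbb R^d$. For $I\subset A_1$, let $\|\cdot\|_I$ and $\langle\cdot,\cdot\rangle_I$ be the Euclidean norm and inner product over $j\in I$. Let $\hat\tau$ minimize
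$$\sup_{I,\tau'}\{\|X-\tau\|_I^2-\|X-\tau'\|_I^2-8L|I|\},$$
and let $S$ be its set of entries. Define
$$W=\sup_{I,\tau}\{2\langle Z,\tau-\theta\rangle_I-\tfrac12\|\tau-\theta\|_I^2-8L|I|\}.$$
Given $I$ and an assignment of its elements to $m$ labels, $\tau-\theta$ lies in a subspace of dimension at most $md+1$. Over this subspace the first two terms have supremum twice a chi-squared variable. Hence
$$Ee^{W/8}\le2^{(md+1)/2}(1+me^{-L})^n\le e^{2md},$$
and $EW\lesssim md$.

The criterion at $\tau=\theta$ is at most $W$. Taking $\tau'=\theta$ in the criterion at $\hat\tau$, we find $\|\hat\tau-\theta\|_I^2\le4W+2+32L|I|$ for every $I$. For $I=\{j:|\hat\tau_j-\theta_j|^2>64L\}$ this gives
$$\sum_{j\in A_1}\chi(\theta_j)\le\|\hat\tau-\theta\|_I^2\le8W+4 .$$

Let $G_1$ be the empirical distribution of the means in $A_1$. Since $\chi\le d$,
$$\int\chi\,dG\le2\int\chi\,dG_1+2d\sum_\mu\big(\sqrt{G\{\mu\}}-\sqrt{G_1\{\mu\}}\big)^2 .$$
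Both $G\{\mu\}$ and $G_1\{\mu\}$ have mean $G_\theta\{\mu\}$ and variance at most $G_\theta\{\mu\}/n_0$. So each of the at most $m$ squares has expectation $O(1/n)$. $\square$

**Proof of the upper bounds in Theorem 2.** Take $S$ from Lemma 8 and $\Omega$ as in Lemma 7. The set $\Omega$ is covered by $s\le m(CL^{3/2})^d$ balls of radius $1/L$, and $G(\Omega^c)\le\int\chi\,dG$. Apply Proposition 1 to the observations in $A_2$ with $\bar k=m$. For comparison use $G$ with its mass outside $\Omega$ moved to a point of $S$. This gives $Eh^2(f_{\tilde H},f_G)\lesssim md\ell/n$.

Let $H$ be the mixture of $\tilde H$ and the uniform distribution on $S$, with weight $e^{-2L}$ on the latter. The same Hellinger bound holds for $H$. Let $\hat t(x)$ be the projection of $t_H(x)$ on the ball with center $x$ and radius $\sqrt d+2\sqrt L$. Projections are contractions, so (13) and Lemmas 7 and 8 give
$$E\|\hat t-t_G\|_G^2\le\min(C\ell^2,C_m)\,\frac{md}n\,L\ell .$$
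Lemma 4 with $a=L$ completes the proof. $\square$
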